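# POLYNOMIAL INTEGER PROGRAMMING WITHOUT A BOX: APPROXIMATING THE SINE PENALTY PROBLEM IN POLYNOMIAL SPACE AND DECIDING ITS LIMIT

Claude

*Autonomous unpublished manuscript*

**Abstract**

Integer programs with polynomial data and unbounded variables are undecidable. We study the continuous problem obtained when integrality is replaced by a sine penalty of weight $\mu$. The data are polynomials with integer coefficients, no convexity or boundedness is assumed, and the number of variables is part of the input. We show that the infimum can be approximated to any given additive accuracy in singly exponential time, and also in polynomial space. We then show that its limit as $\mu\to\infty$, which may lie below the integer optimum, can be compared exactly with any rational number. In particular, whether a semialgebraic set is at distance zero from the integer lattice is decidable in nondeterministic exponential time. It follows that Hilbert's tenth problem becomes decidable if an integer point $z$ may miss the real solution set by a computable rational tolerance that decreases to zero more slowly than every negative power of $\|z\|$. It remains undecidable for power-law tolerances and for constant rational tolerances below $1/4$.

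*Key words:* Nonlinear integer programming, Sine penalty, Semialgebraic set, Polynomial space, Decidability.

## 1. Introduction

Let $S\subseteq\mathbb R^n$ be described by polynomial inequalities with integer coefficients, and let $f$ be a polynomial with integer coefficients. Zhang, Gao and Zhu [1999], extending Ge and Huang [1989], treat programs such as

$$(P)_I\quad\begin{cases}\min & f(x)\\ \text{s.t.} & x\in S\cap\mathbb Z^n\end{cases}$$

by penalizing non-integrality. With the constraints kept explicit, the resulting continuous problem is

$$(P_\mu)\qquad V(\mu)=\inf_{x\in S}\big(f(x)+\mu p(x)\big),\qquad p(x)=\sum_{i=1}^n|\sin\pi x_i|\ \text{ or }\ \sum_{i=1}^n\sin^2\pi x_i .$$

They prove that over a bounded box a large weight $\mu$ recovers an integer optimum. The box is imposed because $(P)_I$ is undecidable without it (Matiyasevich [1970], Jeroslow [1973]). Their work leaves open how hard $(P_\mu)$ is, and what the penalty method computes when the box is removed. One might expect the undecidability to persist, since Richardson [1968] carried it over to real functions with the same terms $\sin^2\pi x_i$, multiplied by polynomial weights. We prove the following for arbitrary $S$, with $n$ part of the input.

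**(A)** $V(\mu)$ can be approximated within $\delta$ in singly exponential time, and also in polynomial space, with $\mu$ and $\delta$ written in binary (Theorem 4.2). The same bounds hold for finding an integer point within $\varepsilon$ of $S$ or else establishing that $S$ has no integer point (Theorem 4.1). These bounds are of the type proved by Canny [1988] and Renegar [1992] for problems with no integer variables.

**(B)** Whether $\operatorname{dist}(S,\mathbb Z^n)=0$ is decidable in nondeterministic exponential time. So is whether $\lim_{\mu\to\infty}V(\mu)\le t$ for a rational $t$ (Theorems 5.1 and 5.2). These are exact decisions, with no tolerance.

**(C)** Let $\psi$ be a computable, rational-valued function that decreases to zero more slowly than every negative power. Then it is decidable whether some $z\in\mathbb Z^n$ satisfies $\operatorname{dist}(z,S)\le\psi(\|z\|)$ (Theorem 5.3).

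Section 6 gives lower bounds, including the failure of (C) for small constant and for power-law $\psi$. None of these results solves $(P)_I$ itself, and the algorithms are not meant for practical use.

Earlier algorithms rely on special structure. Lenstra [1983] solves linear integer programs, and Khachiyan and Porkolab [2000] convex semialgebraic ones, in polynomial time for fixed $n$. Ari and Hildebrand [2026] do the same for quadratic objectives over polytopes, while a cubic objective over three nonnegative integers is NP-hard (Wei [2026]). The approximation schemes of De Loera, Hemmecke, Köppe and Weismantel [2008] and Hildebrand [2026] allow any polynomial objective, but need a bounded polyhedral feasible set. The closest work on general $S$ is that of Peterzil and Starchenko [2018], who describe the closure of $S+\mathbb Z^n$ through the affine spaces that $S$ approaches at infinity. Their theorem is qualitative, and Section 5 is an effective development of their idea.

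We also use Lenstra's idea of branching on integer linear forms, the kernel method from Bohr's proof of Kronecker's theorem (see Hardy and Wright [1979]), and van der Corput's integral estimate. The main new step is in Section 3. An induction that builds each semialgebraic object from the previous one raises the degree to a power at every stage, and ends with doubly exponential bounds. We instead record each stage by a straight segment that the set follows closely in all relevant lattice directions. A segment has only $2n$ parameters, so the degrees do not accumulate.

## 2. Semialgebraic Sets and Arcs

We take $n\ge2$. Distances and $\|\cdot\|$ refer to the maximum norm, and $|\cdot|_2$ is the Euclidean norm. As in Zhang, Gao and Zhu [1999], $x$ is an *$\varepsilon$-integer point* if $\operatorname{dist}(x,\mathbb Z^n)\le\varepsilon$. Here $\varepsilon\in(0,1/2)$ is rational.

Call a first-order formula over the reals *shallow* if it has a prenex form with $n^{O(1)}$ variables and $O(1)$ quantifier blocks. The set $S$ may be given by any shallow formula, for example by a system of inequalities. We write $s$ for the number of atoms, $d\ge2$ for a bound on the degrees, and $\tau$ for a bound on the bit sizes of all numerical data.

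We need three lemmas. The first collects known results.

**Lemma 2.1.** *Let $Y$ be defined by a shallow formula with $s$ atoms of degree at most $d$.*

*(i) For arbitrary real coefficients, $Y$ has at most $(sd)^{n^{O(1)}}$ connected components. It has a quantifier-free description with $(sd)^{n^{O(1)}}$ atoms of degree $d^{n^{O(1)}}$.*

*(ii) Suppose that the coefficients are integers of $\tau$ bits and $Y$ is finite. Then its points can be computed in time $\tau^{O(1)}(sd)^{n^{O(1)}}$. Each is given by coordinates $g_i(\alpha)/g_0(\alpha)$, where $\alpha$ is a specified real root of a polynomial $g$. The integer polynomials $g,g_0,g_1,\dots$ have degree $d^{n^{O(1)}}$ and bit size $\tau d^{n^{O(1)}}$.*

*(iii) For integer coefficients of $\tau$ bits, one can decide whether $Y$ is empty. If $Y\subseteq\mathbb R$, one can also list $(sd)^{n^{O(1)}}$ integers of $\tau d^{n^{O(1)}}$ bits such that every boundary point of $Y$ is within $1$ of one of them. Both tasks can be done in time $\tau^{O(1)}(sd)^{n^{O(1)}}$, or alternatively in work space polynomial in $n$ and $\log(sd\tau)$.*

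Parts (i), (ii) and the bit bound in (iii) are the sampling and quantifier elimination theorems in Chapters 13 and 14 of Basu, Pollack and Roy [2006]. The space bound combines the parallel quantifier elimination of Renegar [1992], the parallel root approximation of Neff [1994], and the simulation of parallel time by space (Borodin [1977]).

A number is *moderate* if it is at most $(sd/\varepsilon)^{n^{O(1)}}$. A product of $n$ moderate numbers is moderate.

A function $g:[0,1]\to\mathbb R$ has *complexity at most $C$* if it is analytic outside at most $C$ points and satisfies $P(t,g(t))=0$ for a nonzero real polynomial $P$ of degree at most $C$. Suppose that the graph of $g$ is defined by a shallow formula with moderately many atoms of moderate degree. Then $g$ has moderate complexity. Indeed, the graph has empty interior, so it lies in the zero set of the product of the nonzero polynomials given by Lemma 2.1(i). A cylindrical decomposition of the plane then bounds the number of exceptional points. Derivatives of $g$, set to zero where they do not exist, are again defined by shallow formulas.

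**Lemma 2.2.** *Let $C\ge2$ and $0<\eta\le1$, and let at most $C$ functions of complexity at most $C$ be given. There is a closed interval $I\subseteq[0,1]$ of length at least $\eta/(112C^9)$ on which each of these functions $g$ is analytic and satisfies*

$$|g(t)-g(t')|\le\eta\,|g(t')|,\qquad t,t'\in I .$$

*Proof.* For each $g$, write its polynomial as $P(t,y)=\sum_iP_i(t)y^i$. Mark the exceptional points of $g$ and the real parts of all complex roots of the nonzero $P_i$. There are at most $2C^3$ marks in all, so some open interval of length $\ell=1/(4C^3)$ in $[0,1]$ contains none. Let $I_0$ be the concentric closed interval of length $\ell/(4C)$. Every root is at distance at least $\ell/4$ from $I_0$. Hence each nonzero $|P_i|$ varies on $I_0$ by a factor at most $(1+1/C)^C\le e$.

Let $t\in I_0$ and $g(t)\ne0$. The two terms of largest absolute value in $\sum_iP_i(t)g(t)^i=0$ differ in absolute value by a factor at most $C$. If their indices are $i$ and $j$, then

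$$\Big|(i-j)\log|g(t)|-\log|P_j(t)/P_i(t)|\Big|\le\log C .$$

So $\log|g(t)|$ is within $2+\log C$ of one of at most $C^2$ constants. Its values therefore lie in a bounded set of measure at most $3C^3$. By continuity, $g$ is either identically zero or nowhere zero on $I_0$.

All but finitely many values are taken by $g$ at most $C$ times. Hence, when $g$ is nowhere zero, $\log|g|$ has total variation at most $3C^4$ on $I_0$. These variations add up to at most $3C^5$. Divide $I_0$ into $\lceil6C^5/\eta\rceil\le7C^5/\eta$ equal parts. On one part every variation is at most $\eta/2$, and $e^{\eta/2}-1\le\eta$. □

For the third lemma, put

$$q=\lceil n/\varepsilon\rceil,\qquad D=q^3,\qquad K=\mathbb Z^n\cap[-D,D]^n,\qquad \kappa=|K| .$$

The number $\kappa$ is moderate. Let $\gamma$ be a semialgebraic map from an interval to $\mathbb R^n$. Its *break points* are the ends of the interval, the points where $\gamma$ is not analytic, and the boundary points of the zero sets of the functions

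$$(k+l)\cdot\gamma',\qquad (k\cdot\gamma'')(l\cdot\gamma')-(k\cdot\gamma')(l\cdot\gamma''),\qquad k,l\in K. \tag{2.1}$$

There are finitely many break points. The restriction of $\gamma$ to a compact interval containing none is a *regular arc*. On a regular arc, each function in (2.1) vanishes either everywhere or nowhere.

**Lemma 2.3.** *Let $\gamma$ be a regular arc and $W$ a proper subspace of $\mathbb R^n$. Suppose that $k\cdot\gamma$ stays within $1/4$ of an integer for every $k\in K\cap W$. Then there is $l\in K\setminus W$ such that every subarc along which $l\cdot\gamma$ changes by $\kappa$ contains an $\varepsilon$-integer point.*

*Proof.* Consider

$$\varphi(x)=\prod_{i=1}^n(1-\sin^2\pi x_i)^D=\sum_{k\in K}a_k\cos(2\pi k\cdot x).$$

By the binomial theorem, the $a_k$ are nonnegative, their sum is $1$, and $a_0$ is the largest. Thus $a_0\ge1/\kappa$. If $x$ is not an $\varepsilon$-integer point, then $|\sin\pi x_i|\ge2\varepsilon$ for some $i$. Since $\kappa\le e^{3nq}$, this gives

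$$\varphi(x)\le e^{-4\varepsilon^2D}\le e^{-4n^2q}<\frac1{2\kappa}. \tag{2.2}$$

By (2.1), the order of the speeds $|k\cdot\gamma'|$, $k\in K$, is constant along the arc. Choose $l\in K\setminus W$ of least speed. Take a subarc as in the statement, and parametrize it by $\sigma=l\cdot\gamma$. For $k\in K\setminus W$, the derivative of $k\cdot\gamma$ with respect to $\sigma$ is monotone by (2.1), and has absolute value at least $1$. Integration by parts gives

$$\Big|\int\cos(2\pi k\cdot\gamma)\,d\sigma\Big|\le\frac1\pi .$$

For $k\in K\cap W$ the cosine is nonnegative. So the mean of $\varphi$ over the subarc is at least $a_0-1/(\pi\kappa)>1/(2\kappa)$, and (2.2) completes the proof. □

## 3. Branching Directions

In this section $X\subseteq\mathbb R^n$ is a closed set given by a shallow formula with parameters $s,d,\tau$. We are also given a proper subspace $W_0$, spanned by members of $K$, such that $k\cdot x$ is constant on $X$ for every $k\in W_0$. The case $W_0=\{0\}$ is allowed. We look for a new linear form on which to branch.

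**Definition 3.1.** *A pair $(x,v)\in X\times\mathbb R^n$ is a $\Lambda$-chord if for every $a\in[0,1]$ there is $y\in X$ such that*

$$|k\cdot(y-x-av)|\le|k\cdot v|/\Lambda\qquad\text{for all }k\in K. \tag{3.1}$$

Let $\mathcal W$ be the family of subspaces that contain $W_0$ and are spanned by members of $K$. It has at most $\kappa^n$ elements. Let $\Lambda_0,\dots,\Lambda_n$ and $R$ be positive parameters, to be fixed below. For $W\in\mathcal W$ of dimension $r$, put $\rho_W(x)=\max_{k\in K\cap W}|k\cdot x|$ and

$$\begin{aligned}
T_W&=\{(x,v):\ (x,v)\text{ is a }\Lambda_r\text{-chord and }|k\cdot v|\ge\Lambda_r\text{ for all }k\in K\setminus W\},\\
G_W&=\{x:\ (x,v)\in T_W\text{ for some }v\},\\
E_W&=\{x^0\in G_W:\ \text{some value in }[0,R]\text{ is not taken by }\rho_W(x-x^0),\ x\in G_W\}.
\end{aligned}$$

Taking $v=0$ shows that $G_{\mathbb R^n}=X$. The set $T_W$ is closed, because $X$ is closed and (3.1) bounds $y$ in terms of $x$ and $v$.

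The *least point* of a nonempty closed set is the lexicographically first of its points of minimum Euclidean norm. We use two kinds of curves on $[0,1]$.

(a) For $x^0\in G_W\setminus E_W$, let $(x(t),v(t))$ be the least point of $\{(x,v)\in T_W:\rho_W(x-x^0)=Rt\}$.

(b) For $(x,v)\in T_{W_0}$, let $\gamma(a)$ be the least point $y\in X$ satisfying (3.1) with $\Lambda=\Lambda_{\dim W_0}$.

All these sets and curves are defined by shallow formulas with moderately many atoms of degree $O(d)$. The numbers $\Lambda_r$ and $R$, and the points chosen in (a) and (b), occur only as coefficients. By Lemma 2.1(i), we can therefore fix a moderate integer $M\ge3\kappa$, *independent of all these coefficients*, such that:

- every $G_W$ has at most $M$ connected components;
- in (a), the functions $k\cdot x(t)$, $k\cdot x'(t)$ and $k\cdot v(t)$, $k\in K$, have complexity at most $M$;
- in (b), $\gamma$ has fewer than $M$ break points.

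Now set

$$\Lambda_r=8\kappa M(21\kappa)^r,\qquad \lambda=\frac1{112M^9\Lambda_n},\qquad \Gamma=(nD)^{n+1},\qquad R=\frac{\Gamma\Lambda_n}{\lambda}.$$

The numbers $\Lambda_r$ and $R$ are moderate. The next lemma says that a chord which can be moved far enough yields a chord that is long in more directions.

**Lemma 3.1.** *Let $W\in\mathcal W$, $W\ne W_0$, and $x^0\in G_W\setminus E_W$. Then there are $W'\in\mathcal W$ with $W'\subsetneq W$, and $x^1\in G_{W'}$, such that $\rho_W(x^1-x^0)\le R$.*

*Proof.* Let $r=\dim W$ and $\eta=1/\Lambda_r$. Apply Lemma 2.2 to the $3\kappa$ functions attached to the curve (a). We obtain an interval $[t_0,t_0+\lambda]$ on which its conclusion holds. Put

$$x^1=x(t_0),\qquad u=\lambda x'(t_0),\qquad v^1=v(t_0).$$

Then $\rho_W(x^1-x^0)\le R$. Since $\rho_W$ is a seminorm and $\rho_W(x(t)-x^0)=Rt$, we also have

$$\rho_W(u)\ge\lambda R=\Gamma\Lambda_n. \tag{3.2}$$

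We first show that $X$ follows the parallelogram spanned by $u$ and $v^1$. Let $a,b\in[0,1]$ and $t=t_0+a\lambda$. By the choice of the interval, for all $k\in K$,

$$|k\cdot(x(t)-x^1-au)|\le\eta|k\cdot u|,\qquad |k\cdot(v(t)-v^1)|\le\eta|k\cdot v^1| .$$

As $(x(t),v(t))$ is a $\Lambda_r$-chord, some $y\in X$ satisfies $|k\cdot(y-x(t)-bv(t))|\le2\eta|k\cdot v^1|$ for all $k\in K$. Hence

$$|k\cdot(y-x^1-au-bv^1)|\le3\eta\big(|k\cdot u|+|k\cdot v^1|\big),\qquad k\in K. \tag{3.3}$$

Next we choose a segment in the parallelogram along which there is little cancellation. For real $\alpha,\beta$, consider the set of $\theta\in[0,1]$ with

$$|\alpha+\theta\beta|<\frac{|\alpha|+|\beta|}{7\kappa}.$$

If this set is nonempty, then $|\alpha|<2|\beta|$, so its measure is at most $6/(7\kappa)$. There is therefore $\theta\in[0,1]$ such that $w=u+\theta v^1$ satisfies

$$|k\cdot w|\ge\frac{|k\cdot u|+|k\cdot v^1|}{7\kappa},\qquad k\in K. \tag{3.4}$$

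Take $b=\theta a$ in (3.3). Since $21\kappa\eta=1/\Lambda_{r-1}$, the pair $(x^1,w)$ is a $\Lambda_{r-1}$-chord.

Finally, let $W'$ be the span of $\{k\in K\cap W:|k\cdot u|<\Lambda_r\}$. It contains $W_0$, because $k\cdot u=0$ for $k\in W_0$. Choose a basis of $W'$ from this spanning set. By Cramer's rule, the coefficients of any $k\in K\cap W'$ in that basis have absolute values adding up to at most $n\cdot n!\,D^n\le\Gamma$. Thus $\rho_{W'}(u)<\Gamma\Lambda_r$, and (3.2) gives $W'\ne W$.

Let $k\in K\setminus W'$. If $k\in W$, then $|k\cdot u|\ge\Lambda_r$. If $k\notin W$, then $|k\cdot v^1|\ge\Lambda_r$. In both cases (3.4) gives $|k\cdot w|\ge\Lambda_{r-1}$. Since $\Lambda_{r-1}\ge\Lambda_{\dim W'}$, we conclude that $(x^1,w)\in T_{W'}$. □

**Theorem 3.1.** *One can compute a list $J$ of moderately many integers, each of $d^{n^{O(1)}}(\tau+\log(sd/\varepsilon))$ bits, with the following property. If $X$ contains an integer point, then there are $z\in\mathbb Z^n$ and $k\in K\setminus W_0$ such that*

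$$\operatorname{dist}(z,X)\le\varepsilon,\qquad k\cdot z\in J .$$

*The computation can be done in time $\tau^{O(1)}(sd/\varepsilon)^{n^{O(1)}}$, or alternatively in work space polynomial in $n$ and $\log(sd\tau/\varepsilon)$.*

*Proof.* Divide $[0,1]$ into $2M$ closed intervals of equal length. Apply Lemma 2.1(iii) to the following subsets of $\mathbb R$:

- the sets $k\cdot E_W=\{k\cdot x:x\in E_W\}$, for $W\in\mathcal W$ and $k\in K\cap W$;
- if $T_{W_0}\ne\emptyset$, the singletons $\{k\cdot(x^*+cv^*)\}$, where $(x^*,v^*)$ is the least point of $T_{W_0}$, $k\in K$, and $c$ is the midpoint of one of the $2M$ intervals.

Let $J$ consist of all integers within $(n+2M)R+\kappa+nD+1$ of an integer so obtained. There are moderately many shallow formulas, and the parameters in them have $n^{O(1)}\log(sd/\varepsilon)$ bits. This gives the bounds on size, time and space.

Suppose that $z^0\in X\cap\mathbb Z^n$. Start from $z^0\in G_{\mathbb R^n}$ and apply Lemma 3.1 as long as possible. The subspaces decrease, and so do their seminorms. After at most $n$ applications we reach $W\in\mathcal W$ and $x\in G_W$ with $\rho_W(x-z^0)\le nR$, in one of two cases.

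(i) $W\ne W_0$ and $x\in E_W$. Choose $k\in(K\cap W)\setminus W_0$. If a component of $G_W$ contains a point $x^0\in E_W$, then $\rho_W(\cdot-x^0)\le R$ on that component, by connectedness. So $k\cdot E_W$ is covered by $M$ intervals of length $2R$, and each of its points is within $2MR$ of its boundary. Since $|k\cdot(z^0-x)|\le nR$, we get $k\cdot z^0\in J$. Take $z=z^0$.

(ii) $W=W_0$. Then $T_{W_0}\ne\emptyset$. Let $\gamma$ be the curve (b) for $(x^*,v^*)$. Each break point lies in at most two of the $2M$ intervals, so $\gamma$ is a regular arc on one of them. Let $c$ be its midpoint.

For $k\in K\cap W_0$ we have $k\cdot\gamma=k\cdot z^0\in\mathbb Z$. Hence Lemma 2.3 applies and supplies $l\in K\setminus W_0$. Put $\beta=l\cdot(x^*+cv^*)$. By (3.1), the values of $l\cdot\gamma$ at the two ends of the arc lie on opposite sides of $\beta$, each at distance at least

$$\Big(\frac1{4M}-\frac1{\Lambda_0}\Big)|l\cdot v^*|\ge\frac{\Lambda_0}{8M}=\kappa .$$

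So the arc contains an $\varepsilon$-integer point $y$ with $\beta\le l\cdot y\le\beta+\kappa$. Its nearest integer point $z$ satisfies $\operatorname{dist}(z,X)\le\varepsilon$ and $|l\cdot z-\beta|\le\kappa+nD$. Thus $l\cdot z\in J$. □

## 4. Branching Algorithm and Finite Penalty Case

Theorem 3.1 is applied at $n$ successive levels. A *node* of depth $r$ is a system of equations $k_i\cdot x=j_i$, $i=1,\dots,r$, with linearly independent $k_i\in K$ and integers $j_i$.

**Branching Algorithm**

**Step 0.** Put $\varepsilon_1=1/\lceil(n+1)/\varepsilon\rceil$, and form $D$ and $K$ with $\varepsilon_1$ in place of $\varepsilon$. Let $r=0$, and let $N_0$ consist of the empty system.

**Step 1.** For each node in $N_r$, compute the list $J$ of Theorem 3.1, with tolerance $\varepsilon_1$, for

$$X=\{x:\operatorname{dist}(x,S)\le r\varepsilon_1,\ k_i\cdot x=j_i\ (i\le r)\},\qquad W_0=\operatorname{span}(k_1,\dots,k_r).$$

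**Step 2.** For each such node, put into $N_{r+1}$ all systems

$$k_i\cdot x=j_i'\ \ (i\le r),\qquad k\cdot x=j,$$

where $k\in K\setminus W_0$, $j\in J$, and the $j_i'$ are integers with $|j_i'-j_i|\le nD$.

**Step 3.** Increase $r$ by one. If $r<n$, go to Step 1.

**Step 4.** Each node in $N_n$ has a unique solution $z$. If one of these is integral and satisfies $\operatorname{dist}(z,S)\le n\varepsilon_1$, return it. Otherwise report that $S\cap\mathbb Z^n=\emptyset$.

**Theorem 4.1.** *For every $S$ given by a shallow formula and every rational $\varepsilon\in(0,1/2)$, the algorithm either returns $z\in\mathbb Z^n$ with $\operatorname{dist}(z,S)<\varepsilon$, or correctly reports that $S\cap\mathbb Z^n=\emptyset$. The point $z$ has*

$$d^{n^{O(1)}}\big(\tau+\log(sd/\varepsilon)\big) \tag{4.1}$$

*bits. The algorithm runs in time $\tau^{O(1)}(sd/\varepsilon)^{n^{O(1)}}$. It can also be run in work space polynomial in the input length, with $\varepsilon$ written in binary.*

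*Proof.* A returned point is correct by Step 4. Suppose that $S$ has an integer point. We claim that at every depth $r$, the set $X$ of some node has an integer point. This is clear for $r=0$.

Given such a node of depth $r<n$, Theorem 3.1 provides $z\in\mathbb Z^n$ with $\operatorname{dist}(z,X)\le\varepsilon_1$, and $k\in K\setminus W_0$ with $k\cdot z\in J$. Then $\operatorname{dist}(z,S)\le(r+1)\varepsilon_1$ and $|k_i\cdot z-j_i|\le nD$. So $z$ belongs to the set of a node created in Step 2. The claim follows, and for $r=n$ it shows that a point is returned.

Every $X$ is defined directly from $S$, with $s+O(n)$ atoms of degree at most $d$ and a bounded number of quantifier blocks. Only the bit sizes grow with the depth. They satisfy

$$\tau_{r+1}\le d^{n^{O(1)}}\big(\tau_r+\log(sd/\varepsilon)\big),$$

which gives (4.1). Each node has moderately many successors, so the total number of nodes is moderate. This gives the time bound.

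For the space bound, note that every list $N_r$ has at most exponential length. By Theorem 3.1, $N_{r+1}$ can be written from a read-only copy of $N_r$ in polynomial work space. The same holds for Step 4, by Cramer's rule and Lemma 2.1(iii). We do not store the lists, but recompute a bit of $N_r$ whenever the next stage asks for it. The work spaces of the $n+1$ stages then add up to a polynomial. □

**Theorem 4.2.** *Let $\mu\ge1$ and $\delta\in(0,1)$ be rational, and let $\deg f\le d$. One can determine whether $V(\mu)$ is $+\infty$, $-\infty$ or finite, and in the last case compute it within $\delta$, in time*

$$\tau^{O(1)}(sd\mu/\delta)^{n^{O(1)}} .$$

*This can also be done in work space polynomial in the input length, with $\mu$ and $\delta$ written in binary.*

*Proof.* Let $f_*=\inf_Sf$. Since $0\le p\le n$, we have $f_*\le V(\mu)\le f_*+n\mu$. The infinite cases are therefore detected by Lemma 2.1(iii). Otherwise that lemma gives a list of integers, one of which is within $1$ of $f_*$.

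Put $\varepsilon=1/\lceil14n\mu/\delta\rceil$. Let $t$ range over the multiples of $\varepsilon$ within $n\mu+3$ of a listed integer, and let $a$ range over $(\varepsilon\mathbb Z)^n\cap[0,1)^n$. For each pair, run the algorithm on

$$\{x\in S:f(x)\le t\}-a+[-\varepsilon,\varepsilon]^n .$$

Let $U$ be the least value of $t+\mu p(a)$ over the runs that return a point.

The function $p$ is periodic and has Lipschitz constant $\pi n$. If a run returns $z$, then some $x\in S$ has $f(x)\le t$ and $\|x-a-z\|\le2\varepsilon$. Hence $V(\mu)\le U+2\pi n\mu\varepsilon$.

Conversely, let $x\in S$ satisfy $f(x)+\mu p(x)\le V(\mu)+1$. Take $t=\varepsilon\lceil f(x)/\varepsilon\rceil$, and take $a$ within $\varepsilon$ of the fractional part of $x$. The set for this pair contains an integer point, so its run returns a point. Taking the infimum over such $x$ gives $U\le V(\mu)+\varepsilon+\pi n\mu\varepsilon$.

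Thus $|U-V(\mu)|\le7n\mu\varepsilon\le\delta/2$, and it suffices to evaluate each $\mu p(a)$ within $\delta/2$. The bounds follow from Theorem 4.1. □

**Remark.** Continuous variables are covered by placing them under an existential quantifier, with $n$ in the bounds denoting the total number of variables. Work space does not include the output. This is necessary, since the equations $x_1=2$, $x_{i+1}=x_i^2$ force exponentially long answers.

## 5. Limit Case

Theorem 4.1 does not decide whether $\operatorname{dist}(S,\mathbb Z^n)=0$, because that question involves all tolerances, and so all integer directions, at once. We now show that a computable finite set of directions suffices.

In this section a *system* consists of equations $k_i\cdot x=j_i$, $i=1,\dots,r$, that have an integer solution, where the $k_i\in\mathbb Z^n$ are linearly independent. Let $W$ be the span of the $k_i$. A sequence $x^\nu\in S$ is *adapted* if $k_i\cdot x^\nu\to j_i$ for all $i$. An adapted sequence is *free* if $|k\cdot x^\nu|\to\infty$ for every $k\in\mathbb Z^n\setminus W$.

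**Lemma 5.1.** *If some system has a free sequence, then $\operatorname{dist}(S,\mathbb Z^n)=0$.*

*Proof.* Let $z$ be an integer solution of the system. If $W=\mathbb R^n$, then $x^\nu\to z$. Otherwise fix $\varepsilon$ and the corresponding set $K$. For every $t>0$ there is $x\in S$ with

$$|k\cdot(x-z)|\le\tfrac14\quad(k\in K\cap W),\qquad |k\cdot x|\ge t\quad(k\in K\setminus W).$$

Choose such a point $\gamma(t)$ semialgebraically in $t$. Beyond its last break point, $\gamma$ contains a regular arc along which $k\cdot\gamma$ changes by at least $\kappa$ for every $k\in K\setminus W$. By Lemma 2.3, $S$ has an $\varepsilon$-integer point. Since $\varepsilon$ was arbitrary, the distance is zero. □

**Lemma 5.2.** *Let $\tau$ also bound the bit size of the system. In time $\tau^{O(1)}(sd)^{n^{O(1)}}$ one can compute a set $K^*\subseteq\mathbb Z^n\setminus W$ of $(sd)^{n^{O(1)}}$ vectors, each of $\tau d^{n^{O(1)}}$ bits, with the following property. If there is no free sequence, then every adapted sequence has a subsequence on which $k\cdot x^\nu$ is bounded for some $k\in K^*$.*

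*Proof.* For $0\le m\le n$, let $\Omega_m$ be the set of orthonormal frames $\omega=(w_1,\dots,w_m)$ for which some adapted sequence satisfies

$$x^\nu-\sum_{i=1}^m(w_i\cdot x^\nu)w_i\ \text{ is bounded},\qquad w_m\cdot x^\nu\to+\infty,\qquad \frac{w_i\cdot x^\nu}{w_{i+1}\cdot x^\nu}\to+\infty\ \ (i<m). \tag{5.1}$$

For $m=0$ this just says that the sequence is bounded.

The set $\Omega_m$ is defined by a shallow formula. The formula says that there is $c$ such that, for every $t>0$, some $x\in S$ satisfies

$$|k_i\cdot x-j_i|\le1/t\ \ (i\le r),\qquad \Big\|x-\sum_i(w_i\cdot x)w_i\Big\|\le c,$$
$$w_m\cdot x\ge t,\qquad w_i\cdot x\ge t\,(w_{i+1}\cdot x)\ \ (i<m).$$

Every adapted sequence has a subsequence satisfying (5.1) for some frame. Indeed, if it is unbounded, pass to a subsequence with $|x^\nu|_2\to\infty$ and $x^\nu/|x^\nu|_2\to w_1$, and repeat with the projections onto $w_1^\perp$.

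Under (5.1), $\xi\cdot x^\nu$ is bounded if the vector $\xi$ is orthogonal to $\omega$. Otherwise $|\xi\cdot x^\nu|\to\infty$, since the first $w_i$ with $\xi\cdot w_i\ne0$ dominates.

For $\omega\in\Omega_m$, let $L(\omega)$ be the space of vectors orthogonal to all frames of $\Omega_m$ in some neighbourhood of $\omega$. Let $\mathcal L_m$ be the set of values of $L$ at the points where $L$ is locally constant on $\Omega_m$. These points form a semialgebraic set, and $L$ is constant on each of its components. So $\mathcal L_m$ is finite. If subspaces are represented by their orthogonal projection matrices, $\mathcal L_m$ is defined by a shallow formula in $O(n^2)$ variables. Lemma 2.1(ii) computes each such matrix $\Pi$ in terms of an algebraic number $\alpha$.

Find the minimal polynomial of $\alpha$ by factoring (Lenstra, Lenstra and Lovász [1982]). Clearing the denominator $g_0(\alpha)$ and reducing modulo this polynomial turns $\Pi k=k$, for rational $k$, into a rational linear system. Solving it gives an integer basis of $L\cap\mathbb Q^n$. By the standard bounds for polynomial factors and determinants, this basis has $\tau d^{n^{O(1)}}$ bits. For each $m$ and each $L\in\mathcal L_m$, put into $K^*$ one basis vector outside $W$, if there is one.

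Now suppose that there is no free sequence. Then every $\omega\in\Omega_m$ is orthogonal to some vector of $\mathbb Z^n\setminus W$. Let $O$ be a relatively open subset of $\Omega_m$ that is a connected analytic manifold. The union of such sets is dense in $\Omega_m$, as in any semialgebraic set.

For each vector $\xi$, the frames in $O$ orthogonal to $\xi$ form either all of $O$ or a closed nowhere dense subset, by analyticity. Hence $L$ is constant on $O$. By Baire's theorem, this constant space contains a vector of $\mathbb Z^n\setminus W$. It therefore contains a member of $K^*$.

Since $K^*$ is finite, the frames orthogonal to some member of $K^*$ form a closed subset of $\Omega_m$. We have shown that this subset is dense, so it is all of $\Omega_m$. Together with (5.1), this proves the lemma. □

**Theorem 5.1.** *Whether $\operatorname{dist}(S,\mathbb Z^n)=0$ can be decided in nondeterministic time $\tau^{O(1)}(sd)^{n^{O(1)}}$. Thus the problem is in NEXP, and it is in NP when $n$ is fixed and degrees are written in unary.*

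*Proof.* Start with the empty system. For the current system compute $K^*$. Let $Y$ be the set of $t\ge0$ such that, for every $\eta>0$, some $x\in S$ satisfies

$$|k_i\cdot x-j_i|<\eta\quad(i\le r),\qquad |k\cdot x|\ge t\quad(k\in K^*).$$

This is an initial segment of $[0,\infty)$, defined by a shallow formula. Using Lemma 2.1(iii), proceed as follows.

- If $Y=\emptyset$, reject.
- If $Y=[0,\infty)$, accept.
- Otherwise compute an integer $B>\sup Y$. Guess $k\in K^*$ and an integer $j$ with $|j|\le B$, and append $k\cdot x=j$. Reject if the equations have no integer solution, and repeat otherwise.

The last test takes polynomial time (Schrijver [1986]). When $r=n$, the set $K^*$ is empty and the procedure stops. Each round multiplies the bit size by at most $d^{n^{O(1)}}$, which gives the time bound.

If the procedure accepts, there is an adapted sequence with $|k\cdot x^\nu|\to\infty$ for all $k\in K^*$. By Lemma 5.2 a free sequence exists, and by Lemma 5.1 the distance is zero.

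Conversely, let $x^\nu\in S$ and $z^\nu\in\mathbb Z^n$ satisfy $x^\nu-z^\nu\to0$. We make the guesses so that, after passing to subsequences, all $z^\nu$ solve the current system. Then $x^\nu$ is adapted, so $Y\ne\emptyset$. If the procedure does not accept, then $B\notin Y$. Hence for all large $\nu$ some $k\in K^*$ has $|k\cdot x^\nu|<B$. Along a subsequence, both $k$ and $j=k\cdot z^\nu$ are constant, and $|j|\le B$. Guess this pair. This branch never rejects, so it accepts. □

The function $V(\mu)$ is nondecreasing. Write $V(\infty)$ for its limit.

**Theorem 5.2.** *For rational $t$ and $\deg f\le d$, whether $V(\infty)\le t$ can be decided within the bound of Theorem 5.1.*

*Proof.* If $S$ is empty or $f$ is unbounded below on $S$, the answer is immediate. Otherwise we claim that $V(\infty)\le t$ if and only if there are $x^\nu\in S$ with

$$p(x^\nu)\to0,\qquad\limsup f(x^\nu)\le t. \tag{5.2}$$

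Such a sequence gives $V(\mu)\le t$ for every $\mu$. Conversely, if $V(\infty)\le t$, choose $x^\nu\in S$ with $f(x^\nu)+\nu p(x^\nu)\le t+1/\nu$. Then (5.2) holds, because $f$ is bounded below.

Condition (5.2) says exactly that

$$\{(x,y):x\in S,\ 0\le y\le\tfrac12,\ f(x)\le t+y\}$$

is at distance zero from $\mathbb Z^{n+1}$. Apply Theorem 5.1. □

**Remark.** If $S$ is compact, (5.2) shows that $V(\infty)$ is the optimal value of $(P)_I$. In general it is only a lower bound. For $f=0$ and $S=\{x_1^2=2x_2^2,\ x_1\ge1\}$, we have $V(\infty)=0$, although $S$ has no integer point.

Let $\psi$ be a computable nonincreasing function from the nonnegative integers to the positive rationals. Consider the problem

$$(H_\psi)\qquad\text{given }S,\text{ is there }z\in\mathbb Z^n\text{ with }\operatorname{dist}(z,S)\le\psi(\|z\|)\,?$$

**Theorem 5.3.** *Suppose that $\psi(t)\to0$ and that $t^\theta\psi(t)\to\infty$ for every $\theta>0$. Then $(H_\psi)$ is decidable.*

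*Proof.* For an integer $b\ge3$, consider the run of the Branching Algorithm on $S+[-1/b,1/b]^n$ with tolerance $1/b$. If it returns a point $z$, then $\operatorname{dist}(z,S)<2/b$. Moreover, (4.1) gives $\|z\|\le b^c$, where the integer $c\ge1$ depends only on the description of $S$. If it returns no point, then $\operatorname{dist}(S,\mathbb Z^n)\ge1/b$.

Decide by Theorem 5.1 whether $\operatorname{dist}(S,\mathbb Z^n)=0$. If so, every run returns a point. For large $b$ that point satisfies $\psi(\|z\|)\ge\psi(b^c)\ge2/b$, so the answer is yes.

If not, increase $b$ until a run returns no point. This happens at the latest when $2/b\le\operatorname{dist}(S,\mathbb Z^n)$. Then find $t$ with $\psi(t)<1/b$. Only the finitely many $z$ with $\|z\|<t$ can qualify, and each is tested by Lemma 2.1(iii). □

## 6. Hard Test Problems

Four families of problems show the limits of these results.

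**Problem 1** (constant tolerance, variable dimension). Let $a_1,\dots,a_m,b$ be positive integers in binary, and let $c_j$ count the index sets $I$ with $\sum_{i\in I}a_i=j$. Deciding whether $c_b$ is even is $\oplus$P-complete, by the parsimonious reduction from satisfiability to subset sum. We use the coefficient extraction of Allender, Bürgisser, Kjeldgaard-Pedersen and Miltersen [2009]. Put

$$A=2^{m+3},\qquad F=\prod_{i=1}^m(1+A^{a_i})=\sum_jc_jA^j,\qquad H=A^b .$$

By repeated squaring, a system of polynomially many quadratic equations has a unique real solution, which is integral and has $F$ and $H$ among its coordinates. Add a variable $y$ with

$$0\le F-2yH\le H/8 .$$

The number $F/H$ is the sum of $c_b$, an even integer, and a number in $[0,1/8]$. If $c_b$ is even, the feasible set has an integer point. If $c_b$ is odd, every feasible $y$ is at distance at least $7/16$ from $\mathbb Z$.

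So the task of Theorem 4.1 is $\oplus$P-hard for $\varepsilon=1/4$ and $d=2$. So is that of Theorem 4.2 for $f=0$, $\mu=1$ and $\delta=1/4$. By Toda [1991], neither can be solved within the polynomial hierarchy unless that hierarchy collapses.

**Problem 2** (two variables). For positive integers $a,b,c$, let

$$S=\{x\in\mathbb R^2:ax_1^2+bx_2=c,\ x\ge0\}.$$

Deciding whether $S$ has an integer point is NP-complete (Manders and Adleman [1978]). Since $S$ is compact, this is the same as asking whether $\operatorname{dist}(S,\mathbb Z^2)=0$. Hence the problem of Theorem 5.1, with unary degrees, is NP-complete for every fixed $n\ge2$.

**Problem 3** (constant $\psi$). Let $\psi\equiv\varepsilon<1/4$, and let $\mathbf 1=(1,\dots,1)$. For an integer polynomial $P$, put

$$S=\{(x+\varepsilon\mathbf 1,\ x-\varepsilon\mathbf 1):P(x)=0\}.$$

An integer zero $x$ of $P$ gives the point $(x,x)$ within $\varepsilon$ of $S$. Conversely, let an integer point $(z,z')$ be within $\varepsilon$ of the closed set $S$. Then some real zero $x$ satisfies $z_i'\le x_i\le z_i$ and $z_i-z_i'\le4\varepsilon<1$ for all $i$, so $x=z$. By Matiyasevich's theorem, $(H_\psi)$ is undecidable.

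**Problem 4** (power-law $\psi$). Suppose that $\psi(t)\le Ct^{-\theta}$ for $t\ge1$, where $C$ and $\theta$ are positive rationals. For an integer polynomial $P$ of degree $e$, compute $c_P$ such that

$$|P(z)-P(x)|\le c_P(1+|x|_2^2)^e\,\|z-x\|\qquad\text{whenever }\|z-x\|\le1 .$$

Choose integers $m\ge(e+1)/\theta$ and $A>\max\{2+2\psi(0),\ 2^\theta C(1+c_P)\}$, and put

$$S=\{(x,y):P(x)=0,\ y=(A+|x|_2^2)^m\}.$$

An integer zero of $P$ gives an integer point of the closed set $S$. Conversely, let an integer point $(z,w)$ be within $\psi(\|(z,w)\|)$ of $(x,y)\in S$. Then $w\ge y/2\ge1$, so

$$\|z-x\|\le2^\theta C(A+|x|_2^2)^{-e-1}\le1 .$$

It follows that $|P(z)|\le2^\theta Cc_P/A<1$, and hence $P(z)=0$. Thus $(H_\psi)$ is again undecidable. Problems 3 and 4 show that neither hypothesis of Theorem 5.3 can be dropped.
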